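\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\hw}{\hat w}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Softmax Attention Is Glassy at Every Sample Complexity:\\ Replica Symmetry Breaking in Single-Location Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharp predictions for trained attention layers usually assume replica symmetry. At zero temperature, this is the picture in which all near-minimizers of the training loss are close to one another. \citet{duranthon} use the assumption for softmax attention on single-location regression, and expect that it can be justified under the replicon condition. We prove that this picture never holds. For every ratio of samples to dimension, every signal strength, every noise level and every positive ridge penalty, the training loss has exponentially many well-separated near-minimizers with the same test risk. The distances between near-minimizers take infinitely many values, which accumulate at zero, so no hierarchy with finitely many levels describes the landscape. The cause is the winner-take-all behaviour of the softmax: to fit a large label, the layer must choose one token. The same conclusions hold for two-layer sigmoidal networks with linearly independent hidden units, and even for one nonlinear neuron with Gaussian label noise. The proof is a zero-temperature cavity argument and uses no Parisi formula.
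\end{abstract}

\section{Introduction}

Statistical physics has produced precise learning curves for attention layers in the limit where the number of samples $N$ and the dimension $D$ diverge at a fixed ratio $\alpha$ \citep{cui2024,cui2025,duranthon,catteau}. The training losses are not convex, and the curves come from the replica method under the replica-symmetric ansatz. This ansatz describes a simple landscape: once the overlaps with the hidden directions are fixed, there is essentially one way to minimize the loss.

Single-location regression is the cleanest case. The label depends on one token at a hidden position, and one softmax head reaches the Bayes risk in population \citep{duranthon}. At finite $\alpha$, these authors predict the test risk under replica symmetry and find close agreement with simulations. They leave two problems open there. One is to prove the prediction, which they expect to be possible under the replicon condition. The other is to understand the landscape of the training loss.

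Known theorems suggest that the landscape should become simple once $\alpha$ or the regularization is large enough \citep{vilucchio,ms2026}. We show that for softmax attention it never does.

\paragraph{Contributions and organization.} The model is recalled in Section~\ref{sec:model}.
\begin{itemize}
\item We prove that the proximal map of the softmax loss, which describes how one training sample is fitted, has a jump for every value of its parameters (Section~\ref{sec:jump}). The replicon condition therefore never holds.
\item We prove that at every $\alpha$ there are exponentially many well-separated near-minimizers with the same order parameters, and that near-minimizers occur at infinitely many mutual distances (Theorem~\ref{thm:main}). This is replica symmetry breaking with infinitely many steps, in its geometric form.
\item We prove the same for least-squares training of a nonlinear neuron and of two-layer networks (Theorem~\ref{thm:nets}). Thus the curvature bounds assumed in existing results on simple landscapes cannot be dropped, even for Gaussian label noise.
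\end{itemize}

\section{Further related work}

\paragraph{Non-convex empirical risks in high dimension.}
Single-location regression was introduced by \citet{marion}, and attention layers of fixed rank are sequence multi-index models \citep{cui2025}. For one weight vector, \citet{vilucchio} prove the replica-symmetric formula under weak convexity and the replicon condition, with bounded labels. \citet{ams2025} count local minima by the Kac--Rice formula, and \citet{ms2026} deduce a form of landscape trivialization at large $\alpha$ for losses with bounded second derivative. \citet{mz2026} study algorithmic thresholds for multi-index models and state the corresponding replica conjectures. Variational formulas for perceptron free energies were obtained recently \citep{openai,cm2026}. We do not use them. To our knowledge, none of these works proves that symmetry breaking persists at all $\alpha$.

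\paragraph{Discontinuities and symmetry breaking.}
The replicon condition is due to \citet{at}. \citet{bouten} observed, within the replica method, that it fails for perceptrons whose distribution of local fields has a gap. The feedback between local switches is central to the theory of marginal stability \citep{mw2015}. Our proof makes this physical mechanism rigorous. The closest theorems concern spin glasses. \citet{acz} show that the Sherrington--Kirkpatrick model has infinitely many steps of symmetry breaking at zero temperature. \citet{chl} find exponentially many valleys in mixed $p$-spin models, strengthening the multiple-valley property of \citet{chatterjee}. Both proofs go through the Parisi formula.

\paragraph{Methodology.}
We borrow the leave-one-out description by proximal maps from convex regression \citep{elkaroui}. Weighting valleys by an exponential of their energy comes from \citet{monasson} and \citet{mp2003}. We use it as in the exponential mechanism of \citet{mt2007}, to limit the influence of each sample. The rotation step in Appendix~\ref{app:cavity} follows the idea of Milman's proof of Dvoretzky's theorem.

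\section{Task and data model}\label{sec:model}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Limits are taken as $D\to\infty$ with $N/D\to\alpha\in(0,\infty)$, and ``w.h.p.'' means with probability tending to one.

\subsection{Single-location regression}

We use the model of \citet{duranthon}. The hidden directions $k^*,v^*\in\R^D$ are standard Gaussian. We condition on them and use only that their Gram matrix, divided by $D$, tends to the identity. A sample consists of a random number $L\le\bar L$ of tokens $X_1,\dots,X_L\in\R^D$, where $\Pp(L\ge2)>0$, and of the label
\[
y=X_{\epsilon^*}v^*/\sqrt D+\Delta\xi,\qquad \xi\sim\mathcal N(0,1),\quad \Delta\ge0 .
\]
In \textbf{spiked-SLR}, the position $\epsilon^*$ is uniform and the tokens are standard Gaussian, except that token $\epsilon^*$ is shifted by $\sqrt{\nu/D}\,k^*$, with $\nu\ge 0$. In \textbf{max-SLR}, the tokens are standard Gaussian and $\epsilon^*$ is drawn with logits $\nu X_lk^*/\sqrt D$, with $\nu\in[0,\infty]$.

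We pad each sequence to $\bar L$ rows with independent Gaussian tokens that the predictor ignores, and we regard $L$ as part of the label. Let the columns of $U$ be the Gram--Schmidt basis of the hidden directions. The samples are then independent and of the form
\begin{equation}\label{eq:data}
X_\mu=S_\mu U^\top+G_\mu\in\R^{\bar L\times D},
\end{equation}
where the rows of $G_\mu$ are independent $\mathcal N(0,I-UU^\top)$ vectors, independent of $(y_\mu,S_\mu)$. The pair $(y_\mu,S_\mu)$ is uniformly sub-Gaussian and converges in law. Let $\mathcal Y$ be the support of the limiting label. It contains every real value, for each possible length.

\subsection{Learning with attention}

Put the key and value vectors in $w=(k,v)/\sqrt D\in\R^{D\times r}$, with $r=2$, and write $z=Xw=(\chi,\zeta)$. The predictor is $f(z)=\sigma(\chi)^\top\zeta$, where $\sigma$ is the softmax over the first $L$ rows. The training loss is
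\begin{equation}\label{eq:loss}
\mathcal L(w)=\sum_{\mu=1}^N\ell(y_\mu,X_\mu w)+\frac D2\tr(wRw^\top),\qquad \ell(y,z)=\tfrac12(y-f(z))^2,
\end{equation}
with $R=\mathrm{diag}(r_k,r_v)\succ0$. The function $\ell\ge0$ is twice continuously differentiable, and
\begin{equation}\label{eq:growth}
\ell(y,z)+\|\nabla_z^2\ell(y,z)\|\le C(1+|y|^2+|z|^2).
\end{equation}

\subsection{Near-minimizers and replica symmetry}

The order parameters are $\Omega(w)=(U^\top w,\,w^\top w)$. They determine the test risk. For a value $\Omega_0=(M_0,Q_0)$, define the set of near-minimizers
\[
\mathcal V(\varepsilon)=\{w:\ \mathcal L(w)\le\min\mathcal L+\varepsilon D,\ \ |\Omega(w)-\Omega_0|\le\varepsilon\}.
\]
We call $\Omega_0$ \emph{optimal} along a sequence of dimensions if $\mathcal V(\varepsilon)$ is nonempty w.h.p.\ for every $\varepsilon>0$. Every sequence has a subsequence along which the order parameters of the empirical risk minimizer converge in law. Every point in the support of the limit is optimal (Appendix~\ref{app:prelim}).

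We use the geometric meaning of the replica ansatz at zero temperature. The landscape is \emph{replica symmetric} if the diameter of $\mathcal V(\varepsilon)$ tends to zero as $D\to\infty$ and then $\varepsilon\to0$. It has \emph{finitely many steps} of symmetry breaking if only finitely many distances between points of $\mathcal V(\varepsilon)$ survive in this limit.

\section{How the softmax fits one training sample}\label{sec:jump}

In the replica-symmetric theory, a sample whose pre-activation would be $\omega$ without training on it ends up with a pre-activation in
\[
\Prox_\Lambda(y,\omega)=\argmin_z\Big\{\ell(y,z)+\tfrac12\tr\big((z-\omega)\Lambda(z-\omega)^\top\big)\Big\}.
\]
In Result~5.1 of \citet{duranthon}, $\Lambda=\mathrm{diag}(V_k,V_v)^{-1}$. We allow any positive definite $r\times r$ matrix, and write $\prox_\Lambda$ for a measurable choice of minimizer.

We say that the loss \emph{jumps} if the following holds for every $\Lambda\succ0$ and every nonzero $a\in\R^r$. There are $y\in\mathcal Y$, $\omega\in\R^{\bar L\times r}$, $\xi\in\R^{\bar L}$ and disjoint compact sets $\mathcal U_0,\mathcal U_1$ such that
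\begin{equation}\label{eq:jump}
\Prox_\Lambda(y,\omega+s\xi a^\top)\subset
\begin{cases}\mathcal U_0\cup\mathcal U_1&\text{for all }s\in[0,1],\\ \mathcal U_s&\text{for }s\in\{0,1\}.\end{cases}
\end{equation}
The proofs for this section are in Appendix~\ref{app:jump}.

\begin{proposition}\label{prop:softmax}
The loss of softmax attention jumps.
\end{proposition}

The cheapest way to fit a large label is to put all the attention on one token and raise its value. If the tokens start out tied, an arbitrarily small change of $\omega$ decides which one is chosen. Other nonlinear models jump as well.

\begin{proposition}\label{prop:nets}
Let $\bar L=1$, $\mathcal Y=\R$ and $f(z)=\sum_{j=1}^r\varphi(z_j)$, where $\varphi$ is $C^2$ with $\varphi'$ and $\varphi''$ bounded. Assume either that $r=1$ and $\varphi$ is not affine, or that $\varphi$ is bounded, nondecreasing and not constant. Then the square loss jumps.
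\end{proposition}

\begin{corollary}\label{cor:cross}
Suppose that the loss jumps, and let $0<c_0\le C_0$. There are $c,\kappa,K>0$ such that the following holds for large $D$. If $c_0I\preceq\Lambda\preceq C_0I$, and $h$ is independent of $(y,S)$ with independent $\mathcal N(0,\Sigma)$ rows, where $\tr\Sigma\le c$, then
\[
\int_{|x|\le K}\Pp\Big(|y|+|S|\le K,\ |h|\le1,\ |\prox_\Lambda(y,x+h)-\prox_\Lambda(y,x-h)|\ge\kappa\Big)\,\mathrm dx\ \ge\ c\sqrt{\tr\Sigma}.
\]
\end{corollary}

The replicon condition bounds the mean squared response of the proximal map by a multiple of the variance $\tr\Sigma$ of a small perturbation. Here the response is at least of order $\sqrt{\tr\Sigma}$. The condition thus fails at every nondegenerate value of the order parameters. A numerical check that uses only the almost-everywhere derivative of the proximal map misses this contribution.

\section{Landscape of the attention at finite sample complexity}\label{sec:main}

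An unstable solution of the replica equations does not by itself tell us anything about the actual training loss. Our main result concerns the training loss itself.

\begin{theorem}[Softmax attention is always glassy]\label{thm:main}
Consider softmax attention on spiked-SLR or max-SLR, with any $\alpha>0$, any $r_k,r_v>0$, any $\nu$ and any $\Delta\ge0$. Let $\Omega_0$ be optimal along a sequence of dimensions. Then the following hold along a subsequence.
\begin{enumerate}
\item[(i)] There is $\eta>0$ with this property: for every $\varepsilon>0$ there is $\kappa>0$ such that, w.h.p., $\mathcal V(\varepsilon)$ contains $e^{\kappa D}$ points at mutual distance at least $\eta$.
\item[(ii)] There are distances $d_1>d_2>\cdots\to0$ such that, for every $i$ and every $\varepsilon>0$, w.h.p.\ $\mathcal V(\varepsilon)$ contains two points with $\big||w-w'|-d_i\big|\le\varepsilon$.
\end{enumerate}
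In particular, along no sequence of dimensions is the landscape replica symmetric, or described by finitely many steps of symmetry breaking.
\end{theorem}

The point is that $\eta$ and the $d_i$ do not depend on $\varepsilon$. In the limit, all these weights have the optimal training loss and the same test risk, while their mutual overlap takes all the values $\tr Q_0-d_i^2/2$.

\begin{theorem}[Nonlinear least squares]\label{thm:nets}
Let $f$ be as in Proposition~\ref{prop:nets}, let the data have the form \eqref{eq:data} with $\mathcal Y=\R$, and let $R\succ0$. If $\Omega_0=(M_0,Q_0)$ is optimal and $Q_0$ is invertible, then the conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

This covers Gaussian inputs labelled by any Lipschitz multi-index function plus Gaussian noise. For one neuron, the condition on $Q_0$ only asks that the trained weight does not vanish.

\paragraph{Outline of the proof.} If (i) or (ii) fails, we can select a near-minimizer that moves little when a sample is removed, and that can be followed when all the inputs are slightly perturbed (Appendix~\ref{app:select}). Rotational invariance then forces each sample to be fitted through a proximal map (Appendix~\ref{app:cavity}). Now suppose that a perturbation moves the selected point by a small distance $d$. By Corollary~\ref{cor:cross}, a fraction of order $d$ of the samples cross a jump. But the operator norm of the data allows only a fraction of order $d^2$ of the pre-activations to change by a constant. This is a contradiction (Appendix~\ref{app:final}).

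\paragraph{What is not proved.} We pass to subsequences because we do not prove that the constrained minima converge. We do not study the overlap distribution at fixed positive temperature. We do not compute the true test risk or prove that its value differs from the replica-symmetric one. The distances $\eta$ and $d_i$ may be very small when the samples near a jump are rare, which would be consistent with the numerical agreement in \citet{duranthon}. Finally, we make no claim about linear attention. Its loss has a continuous symmetry that mixes the tokens, so it does not face a discrete choice among them.

\begin{thebibliography}{99}\small
\bibitem[de Almeida and Thouless(1978)]{at} J.~de Almeida and D.~Thouless. Stability of the Sherrington--Kirkpatrick solution of a spin glass model. \emph{J. Phys. A}, 11, 1978.
\bibitem[Asgari et~al.(2025)]{ams2025} K.~Asgari, A.~Montanari and B.~Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953, 2025.
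\bibitem[Auffinger et~al.(2020)]{acz} A.~Auffinger, W.-K.~Chen and Q.~Zeng. The SK model is infinite step replica symmetry breaking at zero temperature. \emph{Comm. Pure Appl. Math.}, 73, 2020.
\bibitem[Boucheron et~al.(2013)]{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Bouten(1994)]{bouten} M.~Bouten. Replica symmetry instability in perceptron models. \emph{J. Phys. A}, 27, 1994.
\bibitem[Catteau et~al.(2026)]{catteau} L.~Catteau, O.~Duranthon and L.~Zdeborov\'a. Attention head specialization: phase transitions in sample complexity. arXiv:2611.26228, 2026.
\bibitem[Chatterjee(2014)]{chatterjee} S.~Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem[Chen and Mourrat(2026)]{cm2026} H.-B.~Chen and J.-C.~Mourrat. On Hamilton--Jacobi equations and perceptron models. arXiv:2611.20870, 2026.
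\bibitem[Chen et~al.(2018)]{chl} W.-K.~Chen, M.~Handschy and G.~Lerman. On the energy landscape of the mixed even $p$-spin model. \emph{Probab. Theory Related Fields}, 171, 2018.
\bibitem[Cui(2025)]{cui2025} H.~Cui. High-dimensional learning of narrow neural networks. \emph{J. Stat. Mech.}, 2025.
\bibitem[Cui et~al.(2024)]{cui2024} H.~Cui, F.~Behrens, F.~Krzakala and L.~Zdeborov\'a. A phase transition between positional and semantic learning in a solvable model of dot-product attention. \emph{NeurIPS}, 2024.
\bibitem[Duranthon et~al.(2025)]{duranthon} O.~Duranthon, P.~Marion, C.~Boyer, B.~Loureiro and L.~Zdeborov\'a. Statistical advantage of softmax attention: insights from single-location regression. arXiv:2509.21936, 2025.
\bibitem[El Karoui et~al.(2013)]{elkaroui} N.~El Karoui, D.~Bean, P.~Bickel, C.~Lim and B.~Yu. On robust regression with high-dimensional predictors. \emph{PNAS}, 110, 2013.
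\bibitem[Marion et~al.(2025)]{marion} P.~Marion, R.~Berthier, G.~Biau and C.~Boyer. Attention layers provably solve single-location regression. \emph{ICLR}, 2025.
\bibitem[McSherry and Talwar(2007)]{mt2007} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[M\'ezard and Parisi(2003)]{mp2003} M.~M\'ezard and G.~Parisi. The cavity method at zero temperature. \emph{J. Stat. Phys.}, 111, 2003.
\bibitem[Monasson(1995)]{monasson} R.~Monasson. Structural glass transition and the entropy of the metastable states. \emph{Phys. Rev. Lett.}, 75, 1995.
\bibitem[Montanari and Saeed(2026)]{ms2026} A.~Montanari and B.~Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.
\bibitem[Montanari and Zhou(2026)]{mz2026} A.~Montanari and K.~Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573, 2026.
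\bibitem[M\"uller and Wyart(2015)]{mw2015} M.~M\"uller and M.~Wyart. Marginal stability in structural, spin, and electron glasses. \emph{Annu. Rev. Condens. Matter Phys.}, 6, 2015.
\bibitem[OpenAI(2026)]{openai} OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, 2026.
\bibitem[Vilucchio et~al.(2025)]{vilucchio} M.~Vilucchio, Y.~Dandi, M.~Pirio Rossignol, C.~Gerbelot and F.~Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003, 2025.
\end{thebibliography}

\appendix

\section{Jumps of the proximal map}\label{app:jump}

For $\Lambda\succ0$, the set $\Prox_\Lambda(y,\omega)$ is nonempty and compact. It is also upper semicontinuous: for nearby $(\Lambda,y,\omega)$, all minimizers lie in a small neighbourhood of it.

\subsection{Proof of Proposition~\ref{prop:softmax}: the softmax chooses a token}

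Fix a possible length $L\ge2$ and set the padded rows to zero. With the residual $\rho=y-f(z)$,
\begin{equation}\label{eq:grad}
-\partial_{\chi_l}\ell=\rho\,\sigma_l(\zeta_l-f),\qquad -\partial_{\zeta_l}\ell=\rho\,\sigma_l .
\end{equation}
The loss is invariant under $(y,\zeta)\mapsto(-y,-\zeta)$. This flips the signs of $a_2$ and of the off-diagonal entry of $\Lambda$. We may also replace $a$ by $-a$. So assume $a_1,a_2\ge0$.

\emph{Minimizers at $\omega=0$ as $y\to+\infty$.} Write $\tr(z\Lambda z^\top)=|\chi|^2/A+|\zeta-b\chi|^2/B$, with $A,B>0$ and $b\in\R$. For fixed $\chi$, the optimum is
\[
\zeta=b\chi+B\rho\,\sigma,\qquad \rho=\frac{y-b\,\sigma^\top\chi}{1+B|\sigma|^2}.
\]
Twice the objective then equals $(y-b\,\sigma^\top\chi)^2/(1+B|\sigma|^2)+|\chi|^2/A$. Hence $x=\chi/y$ is bounded at minimizers. Since $se^{-s}\le1$ for $s\ge0$,
\begin{equation}\label{eq:maxchi}
\sum_l\sigma_l\,(\max\chi-\chi_l)\le L .
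\end{equation}
After division by $y^2$, twice the objective is therefore
\[
\frac{(1-b\max x)^2}{1+B|\sigma|^2}+\frac{|x|^2}{A}+o(1).
\]
We have $|\sigma|\le1$, and for any $x$ we can reach $|\sigma|\to1$ by adding $y^{-1/2}$ to a largest coordinate. So every limit point $x$ of minimizers minimizes $(1-b\max x)^2/(1+B)+|x|^2/A$. Given $M=\max x$, the norm is smallest for $x=Me_l$ if $M\ge0$, and for $x=M\mathbf 1$ if $M\le0$. Optimizing over $M$ gives $0\le bM<1$. The first term is then positive, which forces $|\sigma|\to1$. It also follows that $\rho\ge cy$.

Let $l$ be the token with $\sigma_l\to1$, which we call the leader, and let $l'\ne l$. If $b\ge0$, then $b(\chi_l-\chi_{l'})\ge0$. If $b<0$, the limit $x$ is constant, so $\chi_l-\chi_{l'}=o(y)$. In both cases $\zeta_l-\zeta_{l'}\ge cy$, while $f=\zeta_l+o(y)$. We fix $y$ so large that every point of $\Prox_\Lambda(y,0)$ has $\rho>0$ and a leader $l$ with
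\[
\sigma_l>2/3,\qquad \zeta_l>f>\zeta_{l'}\quad(l'\ne l).
\]
By \eqref{eq:grad}, the vector $q(z)=-\nabla\ell(y,z)\,a\in\R^L$ has its unique largest entry at the leader.

\emph{Breaking the tie.} Take $\omega=se_ja^\top$ with $s\downarrow0$. As a function of $u=z-\omega$, the objective equals the objective at $\omega=0$ minus $sq_j(u)$, up to $O(s^2)$ on compact sets. The minimizers thus accumulate at points of $\Prox_\Lambda(y,0)$ that maximize $q_j$ on this set. Such a point has leader $j$. Otherwise, exchanging row $j$ with the leader would give a minimizer with larger $q_j$.

For small $s$, \eqref{eq:jump} therefore holds on the segment from $se_1a^\top$ to $se_2a^\top$. The sets $\mathcal U_0$ and $\mathcal U_1$ are $\{\sigma_1\ge3/5\}$ and $\{\sigma_1\le2/5\}$, intersected with a large closed ball. \qed

\subsection{Proof of Proposition~\ref{prop:nets}: neurons and two-layer networks}

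Let $r=1$ and $\varphi''(z_0)\ne0$. Choose $y$ with $\partial_z^2\ell(y,z_0)+\Lambda<0$. Some open interval around $z_0$ then contains no minimizer, for any $\omega$. Minimizers are nondecreasing in $\omega$ and satisfy $\omega=z+\partial_z\ell(y,z)/\Lambda$, so they tend to $\pm\infty$ with $\omega$. This gives \eqref{eq:jump}.

Now let $\varphi$ be bounded and nondecreasing, with limits $\varphi_-<\varphi_+$. Set $y=\lambda^2$, $z=\lambda x$ and $\omega=\lambda x^0$. Subtract $y^2/2$ from the objective and divide by $\lambda^2$. As $\lambda\to\infty$ and $x^0$ converges, the minimizers accumulate at minimizers of
\[
\tfrac12(x-x^0)\Lambda(x-x^0)^\top-(\varphi_+-\varphi_-)\,\#\{i:x_i\ge0\}.
\]
Choose $j$ with $a_j\ne0$, and let $s=(2(\Lambda^{-1})_{jj}(\varphi_+-\varphi_-))^{1/2}$. Take a segment in direction $a$ on which $x^0_j$ runs from $-2s$ to $-s/2$, while the other coordinates are large and positive. The limiting minimizers have $x_j=x^0_j$ or $x_j=0$. Only the first case occurs at the start, and only the second at the end. For large $\lambda$, \eqref{eq:jump} holds with the sets $\{z_j\le-\lambda s/3\}$ and $\{z_j\ge-\lambda s/6\}$, intersected with a large closed ball. \qed

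\subsection{Proof of Corollary~\ref{cor:cross}: crossing a jump}

By compactness, it suffices to treat $(\Lambda,\Sigma/\tr\Sigma)$ near a fixed pair $(\Lambda_0,\Sigma_0)$. Apply \eqref{eq:jump} to $\Lambda_0$ and a nonzero $a$ in the range of $\Sigma_0$. After slightly enlarging $\mathcal U_0$ and $\mathcal U_1$, the property persists when $\Lambda$, the label, the starting point $\omega$ and the increment $\xi a^\top$ vary in small neighbourhoods.

Let $M=\lceil(\tr\Sigma)^{-1/2}\rceil$. The Gaussian matrix $2Mh$ has row covariance close to $4\Sigma_0$, and $\xi a^\top$ lies in the support of the law with that covariance. Hence, with probability bounded below, $2Mh$ and $y$ lie in their neighbourhoods and $S$ is bounded.

On this event, for each $\omega$ in its neighbourhood, one of the $M$ steps from $\omega+2ih$ to $\omega+2(i+1)h$ takes $\prox_\Lambda$ from $\mathcal U_0$ to $\mathcal U_1$. Integrating over $\omega$, the midpoints $x$ of such steps form a bounded set of measure at least $c/M$. Take $\kappa=\mathrm{dist}(\mathcal U_0,\mathcal U_1)$. \qed

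\section{Selecting a near-minimizer}\label{app:select}

We prove Theorems~\ref{thm:main} and~\ref{thm:nets} together. Except in Lemma~\ref{lem:nondeg}, we use only \eqref{eq:data}, \eqref{eq:growth} and the fact that the loss jumps. We use the Efron--Stein inequality, Gaussian concentration and Sudakov's inequality \citep{blm}. The last states that a centred Gaussian process with expected supremum $W$ has covering number at most $\exp(CW^2/s^2)$ at radius $s$ in its $L^2$ metric.

We work with $n=N+j$ samples, where $j$ is any fixed integer. The constants $c,C$ do not depend on $j$ or $D$. Ties between minimizers are broken lexicographically, so that all constructions are symmetric in the samples. Objects defined only w.h.p.\ are set to zero otherwise.

\subsection{Preliminaries}\label{app:prelim}

Write $\ell_\mu(w)=\ell(y_\mu,X_\mu w)$. To fix the order parameters, we add a penalty:
\[
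F_n(w)=\sum_{\mu\le n}\ell_\mu(w)+D\mathcal R(w),\qquad \mathcal R(w)=\tfrac12\tr(wRw^\top)+|\Omega(w)-\Omega_0|^2 .
\]
For a large constant $B$, w.h.p.\ every point with $F_n(w)\le F_n(0)+D$ has $|w|\le B-1$, and likewise for $\mathcal L$. All minima are taken over $\mathbb B=\{|w|\le B\}$. We put $H_n=F_n-\min F_n$, and write $F_n^I$ for the objective without the samples in $I$.

\begin{lemma}\label{lem:conc}
Let $T\subset\mathbb B^M$ be a deterministic nonempty compact set, and let $Y_n=\min_{T}\frac1M\sum_{i\le M}F_n(w_i)$. Then $\E|Y_n-Y_{n-1}|\le C$ and $\mathrm{Var}\,Y_n\le CD$, uniformly in $M$ and $T$. The same holds without the penalty.
\end{lemma}
\begin{proof}
We have $0\le Y_n-Y_{n-1}\le\frac1M\sum_i\ell_n(w_i)$, where $(w_i)$ attains $Y_{n-1}$. This family is independent of sample $n$, so the bound has a bounded second moment. Apply the Efron--Stein inequality.
\end{proof}

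Thus $(\min F_N-\min\mathcal L)/D$ concentrates. If $\Omega_0$ is in the support of a limit law of the order parameters of the minimizer, this quantity is arbitrarily small with probability bounded below. So it tends to zero, and $\Omega_0$ is optimal, as claimed in Section~\ref{sec:model}.

From now on $\Omega_0$ is optimal. For fixed $\varepsilon\le1$, w.h.p.\ the set $\{H_N\le\varepsilon D\}$ lies in $\mathcal V(2\sqrt\varepsilon)$, and $|\Omega-\Omega_0|\le2\sqrt\varepsilon$ on $\{H_n\le\varepsilon D\}$.

Consider two kinds of sets $T$, with rational parameters: the $\eta$-separated families of $\lceil e^{\kappa D}\rceil$ points, and the pairs at distance in $[\eta,\delta]$. Pass to a subsequence along which $\E[Y_N-\min F_N]/D$ converges for all of them, with value $\infty$ for empty $T$. Call the limits $\gamma_1(\eta,\kappa)$ and $\gamma_2(\eta,\delta)$.

Suppose that $\inf_{\kappa>0}\gamma_1(\eta,\kappa)=0$ for some $\eta$. Half of an optimal family has at most twice the average value of $H_N$, so (i) holds. Otherwise, Lemma~\ref{lem:conc} and a maximal separated set give:
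\begin{description}
\item[(Few)] For each $\eta>0$ there is $\varepsilon(\eta)>0$ such that $\{H_n\le\varepsilon(\eta)D\}$ has an $\eta$-net of size $e^{o_{\Pp}(D)}$.
\end{description}
If $\gamma_2(\eta,\delta)=0$, then the same holds for one half of the interval, by concentration. Repeated bisection gives a distance in $[\eta,\delta]$ with the property in (ii). So either (ii) holds, or:
\begin{description}
\item[(Gap)] There is $\delta\in(0,1)$ such that for each $\eta\in(0,\delta)$ there is $\varepsilon(\eta)>0$ for which, w.h.p., no two points of $\{H_n\le\varepsilon(\eta)D\}$ have their distance in $[\eta,\delta]$.
\end{description}
It remains to show that both (Few) and (Gap) are impossible.

Let $X$ be the $n\bar L\times D$ matrix of all tokens. By the standard bounds on Gaussian singular values and a union bound, the following holds w.h.p.\ for some $c>0$:
\begin{equation}\label{eq:good}
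\|X\|\le C\sqrt D,\qquad\sum_\mu|y_\mu|^2\le CD,\qquad X_IX_I^\top\succeq\tfrac D4\,\mathrm{Id}\ \ \text{for all }|I|\le cD .
\end{equation}

\begin{lemma}\label{lem:repair}
Assume \eqref{eq:good}. Let $\lambda$ be a linear form with $|\nabla\lambda|\le D$, and let $w$ be a critical point of $F_n+\lambda$ with $|w|\le B-1$. Stack the gradients $\nabla\ell(y_\mu,X_\mu w)$ in a matrix $g$. Then $|g|\le C\sqrt D$. Moreover, let $F_n^E$ be the objective with tokens $X+E$, where $\|E\|\le s\sqrt D$ and $s\le 1/4$. There is $w'$ with $|w'-w|\le Cs$ and
\[
(F_n^E+\lambda)(w')\le(F_n+\lambda)(w)+\langle g,Ew\rangle+Cs^2D .
\]
\end{lemma}
\begin{proof}
Let $I=\{\mu:|y_\mu|+|X_\mu w|>K\}$, with a constant $K$ such that $|I|\le cD$. For $\mu\notin I$, we have $|g_\mu|\le C$, and \eqref{eq:growth} gives
\[
\ell(y_\mu,X_\mu w+h_\mu)\le\ell_\mu(w)+\langle g_\mu,h_\mu\rangle+C|h_\mu|^2\quad\text{for all }h_\mu .
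\]
Criticality reads $X^\top g+D\nabla\mathcal R(w)+\nabla\lambda=0$. So $|X_I^\top g_I|\le CD$, and \eqref{eq:good} gives $|g|\le C\sqrt D$.

Let $p$ be the least-norm solution of $(X+E)_Ip=-E_Iw$, and set $w'=w+p$. Then $|p|\le Cs$. The change $h=Ew+Xp+Ep$ of the pre-activations vanishes on $I$, and $|h|\le Cs\sqrt D$. Sum the displayed bound and expand $\mathcal R$ to second order. The terms linear in $p$ cancel by criticality, except for $\langle g,Ep\rangle\le Cs^2D$.
\end{proof}

For small fixed $t>0$, define the perturbed tokens
\[
X'_\mu=S_\mu U^\top+\sqrt{1-t}\,G_\mu+\sqrt t\,\tilde G_\mu,
\]
where $\tilde G$ is an independent copy of $G$, and keep the same labels. The resulting functions $F_n'$ and $H'_n$ have the same laws as $F_n$ and $H_n$. By Lemma~\ref{lem:conc}, $\min F_n'=\min F_n+o_\Pp(D)$. Also $\|X'-X\|\le C\sqrt{tD}$ w.h.p.

\subsection{Stable selections}

A \emph{selection} draws a random tag $\tau$ from the data, by a rule that is symmetric in the samples. The data and the tag determine a point $\hw\in\mathbb B$, and the tag determines a linear form $\lambda_\tau$. For a set $I$ of samples of fixed size, let $\Pp_0$ be the law of the data and a tag drawn from the samples outside $I$ only. We call the selection \emph{stable} if the following hold, with $\delta$, $m$ and $\delta_t$ independent of $j$.
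\begin{description}
\item[(S1)] $H_n(\hw)$ and $|\nabla\lambda_\tau|$ are $o_\Pp(D)$. W.h.p., $\hw$ minimizes $F_n+\lambda_\tau$ on the ball of radius $\delta$ around $\hw$.
\item[(S2)] The data and $\tau$ determine a tag $\tau^I$ for the samples outside $I$. It has the same linear form, and its point $\hw^I$ satisfies $|\hw-\hw^I|=o_\Pp(1)$. Removing $I$ in several steps gives the same tag w.h.p. The law of the data and $\tau^I$ is contiguous to $\Pp_0$. It is within $o(1)$ in total variation of a law whose density with respect to $\Pp_0$ is at least $\exp(-m\sum_{\mu\in I}\ell_\mu(\hw^I))$.
\item[(S3)] For small $t$ there is a variable $\mathcal I_n$, made of $(X'_\mu,y_\mu)_{\mu\le n}$ and one permutation-invariant function of the data, $X'$ and $\tau$. Some function of $\mathcal I_n$ is w.h.p.\ within $\delta_t$ of $\hw$, where $\sqrt t\le\delta_t\to0$ as $t\to0$. W.h.p., $\mathcal I_n$ equals a function of $(X'_n,y_n)$ and of the variable $\mathcal I_{n-1}$ built from $\tau^{\{n\}}$.
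\end{description}

Two observations serve both constructions below. First, (S1) and Lemma~\ref{lem:repair} give
\begin{equation}\label{eq:follow}
\mathrm{dist}\big(\hw,\ \{H'_n\le C\sqrt t\,D\}\big)\le C\sqrt t\qquad\text{w.h.p.}
\end{equation}
Second, the density in (S2) will have the form
\begin{equation}\label{eq:density}
e^{-mJ}/\langle e^{-mJ}\rangle,\qquad 0\le J\le\sum_{\mu\in I}\ell_\mu(\hw^I),
\end{equation}
where $\langle\cdot\rangle$ averages over the tag under $\Pp_0$, given the data. The required lower bound is then clear. The density is also at most $e^{m\langle J\rangle}$. This is a function of the data, and it is tight because $\E\langle J\rangle\le C|I|$. Contiguity follows.

\begin{proposition}\label{prop:few}
Under (Few), a stable selection exists.
\end{proposition}
\begin{proof}
We may assume that $\varepsilon(\eta)$ decreases to zero with $\eta$. Let $\eta=1/i$, where $i=i(D)\to\infty$, and let $h=\varepsilon(\eta)/C_1$ for a large constant $C_1$. Choose $i$ so slowly growing that $h^2\eta^2D\to\infty$ and the nets of (Few), at all scales $1/i'\ge\eta$ and for all $|j|\le i$, have size $e^{o_\Pp(h^2\eta^2D)}$.

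The tag is a matrix $\tau\in\R^{D\times r}$. Put $\lambda_\tau(w)=-h\sqrt D\langle\tau,w\rangle$ and $\hw=\argmin(F_n+\lambda_\tau)$. Draw $\tau$ with density proportional to $\exp(-\min(F_n+\lambda_\tau))$ with respect to the standard Gaussian law. With $\tau^I=\tau$, \eqref{eq:density} holds exactly, for $m=1$ and $J=\min(F_n+\lambda_\tau)-\min(F_n^I+\lambda_\tau)$.

Let $\gamma$ be a Gaussian law with identity covariance, and let $\phi$ be $b$-Lipschitz. Cauchy--Schwarz and Gaussian concentration give, for every event $A$,
\begin{equation}\label{eq:tilt}
\gamma[\mathbf 1_Ae^\phi]\,/\,\gamma[e^\phi]\le\gamma(A)^{1/2}e^{b^2}.
\end{equation}
Taking $b=hB\sqrt D$ shows that $|\tau|\le2\sqrt{rD}$ w.h.p. Hence $H_n(\hw)\le ChD\le\varepsilon(\eta)D/2$, and (S1) holds.

We next show that the tag locates $\hw$. Condition on the data, and let $w_a$ be a point of the $\eta$-net. On the event $|\hw-w_a|\le\eta$, the minimum in the density may be restricted to the ball of radius $\eta$ around $w_a$. The same restriction can only decrease the normalizing constant. The restricted law is a tilt of $\mathcal N(h\sqrt D\,w_a,\mathrm{Id})$ by an $h\eta\sqrt D$-Lipschitz function. For fixed $w$, \eqref{eq:tilt} therefore gives
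\[
\Pp\Big(|\hw-w_a|\le\eta,\ \ \big|\big\langle\tau/(h\sqrt D)-w_a,\,w\big\rangle\big|>3\eta|w|\ \Big|\ \text{data}\Big)\le2e^{-h^2\eta^2D}.
\]
Let $\mathcal K\subset\mathbb B$ be any set of size $e^{o_\Pp(h^2\eta^2D)}$ that is determined by the data and $X'$. A union bound over $a$ and $w\in\mathcal K$ shows that $\langle\tau,w\rangle/(h\sqrt D)=\langle\hw,w\rangle+O(\eta)$ on all of $\mathcal K$, w.h.p. So the maximizer of $2\langle\tau,w\rangle/(h\sqrt D)-|w|^2$ on $\mathcal K$ is within $\mathrm{dist}(\hw,\mathcal K)+o(1)$ of $\hw$.

Take for $\mathcal K$ the $\eta$-net of the reduced data. Since $F_n^I(\hw)-\min F_n^I\le H_n(\hw)+O_\Pp(1)$, the maximizer is within $o(1)$ of $\hw$. It is also within $o(1)$ of $\hw^I$ under $\Pp_0$, hence under $\Pp$ by contiguity. This proves (S2).

For (S3), let $\mathcal I_n$ consist of the perturbed data and $\tau$. Take for $\mathcal K$ the net of the perturbed data at the smallest scale $1/i'$ with $\varepsilon(1/i')\ge C\sqrt t$, and use \eqref{eq:follow}.
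\end{proof}

\begin{proposition}\label{prop:gap}
Under (Gap), a stable selection exists.
\end{proposition}
\begin{proof}
Fix a small $\varepsilon_0\le\varepsilon(\delta/10)$. W.h.p., $\{H_n\le\varepsilon_0D\}$ splits into finitely many \emph{valleys}, of diameter less than $\delta/10$ and more than $\delta$ apart. The \emph{bottom} $w_a$ of valley $a$ is the minimizer of $F_n$ on it. It minimizes $F_n$ on the ball of radius $\delta$ around it, so it is a critical point. Let $g_a$ be its matrix of gradients.

\emph{Counting valleys.} We claim that, for a constant $C_2$ and each fixed $t\le\varepsilon_0$, w.h.p.\ at most $e^{C_2tD}$ bottoms have $H_n(w_a)\le tD$.

Apply Lemma~\ref{lem:repair} with $E=X'-X$. For each such bottom,
\[
\min F_n'\le\min F_n+\sqrt t\,\langle g_a,\tilde Gw_a\rangle+CtD .
\]
Hence $\max_a\langle g_a,-\tilde Gw_a\rangle\le C\sqrt t\,D$ w.h.p. Given the data, this maximum is a $C\sqrt D$-Lipschitz function of $\tilde G$. So its conditional mean obeys the same bound w.h.p. By Sudakov's inequality, these bottoms are covered by $e^{CtD/s^2}$ balls of radius $s\sqrt D$, centred at bottoms, for the distance
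\[
\big|(g_aw_a^\top-g_bw_b^\top)(I-UU^\top)\big| .
\]
Criticality gives $X^\top g_a=-D(w_aR_a+UA_a)$ for some matrix $A_a$, where $R_a=R+4(w_a^\top w_a-Q_0)$. We have $R_a\succeq R/2$ if $\varepsilon_0$ is small. Let $P$ project orthogonally to the columns of $U$ and $w_b$. Then
\[
PX^\top(g_aw_a^\top-g_bw_b^\top)P=-D\,Pw_aR_aw_a^\top P .
\]
So $|Pw_a|^2\le Cs$ for every $a$ in the ball around $b$. For a small constant $s$, these bottoms lie within $\delta/4$ of a subspace of bounded dimension. They are bounded and $\delta$-separated, so each ball contains at most $C$ of them. This proves the claim.

\emph{The selection.} Let $m=3C_2$ and $\lambda_\tau=0$. Choose $\tau=\hw=w_a$ with probability proportional to $e^{-mH_n(w_a)}$. The lowest bottom has weight one. The bottoms with $tD/2<H_n\le tD$ have total weight at most $e^{-C_2tD/2}$. Summing over finitely many dyadic values of $t$ gives $H_n(\hw)=o_\Pp(D)$, and hence (S1).

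\emph{Removing samples.} Let $\tau^I=\hw^I$ be the bottom for $F_n^I$ nearest to $\hw$. Since $F_n^I\le F_n$ and the two minima differ by $O_\Pp(1)$, the point $\hw$ has excess $o_\Pp(D)$ for $F_n^I$. So (Gap) gives $|\hw-\hw^I|=o_\Pp(1)$. Bottoms are $\delta$-separated, so removal in several steps gives the same result w.h.p.

For a bottom $w_b$ of $F_n^I$, let $J_b$ be the minimum of $F_n$ on the ball of radius $\delta/10$ around $w_b$, minus $F_n^I(w_b)$. This satisfies the bounds in \eqref{eq:density}. W.h.p., the nearest-bottom map is a bijection between the valleys $a$ of $F_n$ and the valleys $b$ of $F_n^I$ that satisfy, respectively,
\[
F_n(w_a)\le\min F_n+\varepsilon_0D/2,\qquad F_n^I(w_b)+J_b\le\min F_n+\varepsilon_0D/2,
\]
and it matches the two left-hand sides. Indeed, such a $w_a$ lies in a valley $b$ of $F_n^I$ and minimizes $F_n$ on the ball around $w_b$. Conversely, for such a $b$, the minimizer of $F_n$ on that ball lies in a valley $a$ with $|w_a-w_b|<\delta/5$.

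The selection gives mass $1-o(1)$ to the first family. By contiguity, the law with density \eqref{eq:density} gives mass $1-o(1)$ to the second. The weights are proportional, so the two laws are within $o(1)$ in total variation. This proves (S2).

\emph{Following the valley.} Let $\mathcal I_n$ consist of the perturbed data and the bottom $w_n'$ of $F_n'$ nearest to $\hw$. By \eqref{eq:follow} and (Gap), $|w_n'-\hw|\le\delta_t$ w.h.p., for some $\delta_t\to0$. By contiguity, $|w_{n-1}'-\hw^{\{n\}}|\le\delta_t$ w.h.p.\ as well. For small $t$, it follows that $w_n'$ is the bottom of $F_n'$ nearest to $w'_{n-1}$. This proves (S3).
\end{proof}

\section{A stable selection obeys the proximal rule}\label{app:cavity}

Fix a stable selection, and put
\[
z_\mu=X_\mu\hw,\qquad\omega_\mu=X_\mu\hw^{\{\mu\}},\qquad u_\mu=z_\mu-\omega_\mu .
\]
We use two bounds of the form $|X_\mu p|=O_\Pp(|p|)$. The first holds when $p$ is symmetric in the samples, by exchangeability and \eqref{eq:good}. The second holds when $p$ is determined by the other samples and $\tau^{\{\mu\}}$, by independence under $\Pp_0$ and contiguity. In particular, $z_\mu$ and $\omega_\mu$ are tight, and
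\begin{equation}\label{eq:omegaI}
\omega_\mu=X_\mu\hw^I+o_\Pp(1)\qquad\text{for }\mu\in I .
\end{equation}

We write $A_+$ and $A_-$ for the positive and negative parts of a symmetric matrix $A$. The next lemma says that the rest of the data feel a displacement only through its Gram matrix.

\begin{lemma}\label{lem:rotate}
There is $C_0$ such that the following holds for every $k$ and $K$. Stack $u_1,\dots,u_k$ in $u\in\R^{k\bar L\times r}$. Then, uniformly over $|u'|\le K$,
\begin{equation}\label{eq:rotate}
\sum_{\mu\le k}\ell(y_\mu,z_\mu)\le\sum_{\mu\le k}\ell(y_\mu,\omega_\mu+u'_\mu)+\frac{C_0}2\tr\big(u'^\top u'-u^\top u\big)_++o_\Pp(1).
\end{equation}
\end{lemma}
\begin{proof}
Let $I=\{1,\dots,k\}$. By \eqref{eq:omegaI}, we may redefine $\omega_\mu=X_\mu\hw^I$. Choose $\eta_D\to0$ such that $\eta_D\sqrt D\to\infty$ and $|\hw-\hw^I|\le\eta_D/2$ w.h.p. On the ball of radius $\eta_D$ around $\hw^I$, let
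\[
\Gamma(w)=(F_n^I+\lambda_\tau)(w)-(F_n^I+\lambda_\tau)(\hw^I).
\]
This function is nonnegative w.h.p.

Let $P$ project orthogonally to the columns of $U$ and $\hw^I$, and set $\Xi_1=X_IP$. Append $r$ fresh $\mathcal N(0,P)$ rows $\Xi_2$ to form a matrix $\Xi$. Under $\Pp_0$, given the reduced data, the tag and $(y_\mu,\omega_\mu)_{\mu\le k}$, the rows of $\Xi$ are independent $\mathcal N(0,P)$ vectors. Moreover $\|X_I-\Xi_1\|=O_\Pp(1)$.

For $x\in\R^{(k\bar L+r)\times r}$, let $\psi(x)=\sum_{\mu\le k}\ell(y_\mu,\omega_\mu+x_\mu)$, which ignores the last $r$ rows. By tightness, we may restrict to an event on which the labels, the $\omega_\mu$ and $u$ are bounded. Take a large $K_1$, then $K_2>\sup_{|x|\le K_1}\psi$, and truncate:
\[
\tilde\psi(x)=\min\big\{K_2,\ \psi(x)+K_2(|x|-K_1)_+\big\}.
\]
For an orthogonal matrix $O$ of size $k\bar L+r$, define
\[
W(O)=\min_{|w-\hw^I|\le\eta_D}\Big\{\Gamma(w)+\tilde\psi\big(O\,\Xi(w-\hw^I)\big)\Big\}.
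\]

\emph{$W$ is nearly constant.} Under $\Pp_0$, the conditional law of $W(O)$ does not depend on $O$. It is $C\eta_D$-Lipschitz in $\Xi$, so its conditional variance tends to zero. It is also uniformly Lipschitz in $O$, because $\tilde\psi$ is constant outside a ball. Thus $\sup_O|W(O)-W(\mathrm{Id})|\to0$ in probability under $\Pp_0$, and under $\Pp$ by contiguity.

\emph{Lower bound.} At the minimizer $w$ for $W(\mathrm{Id})$, we have $\tilde\psi\le\psi(0)<K_2$. So the argument of $\tilde\psi$ is bounded, and $\tilde\psi\ge\psi=\sum_{\mu\in I}\ell_\mu(w)+o_\Pp(1)$ there. By (S1),
\[
W(\mathrm{Id})\ge\Gamma(\hw)+\sum_{\mu\le k}\ell(y_\mu,z_\mu)-o_\Pp(1).
\]

\emph{Upper bound.} For bounded $V\in\R^{r\times r}$, let $p=\Xi_2^\top V/D$. Given the data and $\tau$, the matrix $\Xi_2$ is fresh, so
\[
\Xi(\hw+p-\hw^I)=\begin{pmatrix}u\\V\end{pmatrix}+o_\Pp(1).
\]
By criticality, $\nabla\Gamma(\hw)=-\sum_{\mu\in I}\nabla\ell_\mu(\hw)$ has norm $O_\Pp(\sqrt D)$. Hence $\langle\nabla\Gamma(\hw),p\rangle=o_\Pp(1)$. Put $b_\mu=|X_\mu\Xi_2^\top|^2/D^2$. On \eqref{eq:good}, each $b_\mu$ has conditional mean at most $C/D$, and $\max_\mu b_\mu=o_\Pp(1)$. Taylor's formula and \eqref{eq:growth} give
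\[
\Gamma(\hw+p)\le\Gamma(\hw)+C|V|^2\Big(1+\sum_\mu(1+|y_\mu|^2+|z_\mu|^2)\,b_\mu\Big)+o_\Pp(1).
\]
By Markov's inequality, with conditional probability at least $1/2$ the middle term is at most $C_0|V|^2/2$ for all $V$. The constant $C_0$ does not depend on $k$ or $K$.

Given $u'$, let $A=u'^\top u'-u^\top u$, $V=A_+^{1/2}$ and $V'=A_-^{1/2}$. The matrices $\binom uV$ and $\binom{u'}{V'}$ have the same Gram matrix, so some $O$ maps the first to the second. For this $O$,
\[
W(O)\le\Gamma(\hw)+\frac{C_0}2\tr A_++\sum_{\mu\le k}\ell(y_\mu,\omega_\mu+u'_\mu)+o_\Pp(1).
\]
The three steps give \eqref{eq:rotate} with conditional probability at least $1/2-o_\Pp(1)$ over $\Xi_2$. The inequality does not involve $\Xi_2$, so it holds w.h.p.
\end{proof}

Let $\pi_n$ be the empirical law of the triples $(y_\mu,\omega_\mu,z_\mu)$. These random measures are tight. Below, $\pi$ is any subsequential limit in law.

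\begin{lemma}\label{lem:lambda}
Almost surely, there is a matrix $0\preceq\Lambda\preceq C_0I$ such that $z\in\Prox_\Lambda(y,\omega)$ on the support of $\pi$.
\end{lemma}
\begin{proof}
By exchangeability, any $k$ triples converge jointly with $\pi_n$ to independent draws from $\pi$. So \eqref{eq:rotate}, without its error term, holds for all $u'$ and $\pi^{\otimes k}$-almost all triples. By continuity, it holds for all $k$-tuples from the support, with repetitions allowed.

Let $\mathcal C$ be the convex hull of the pairs
\[
(x,A)=\big(\ell(y,\omega+u')-\ell(y,z),\ u'^\top u'-u^\top u\big),
\]
where $(y,\omega,z)$ is in the support, $u=z-\omega$, and $u'\in\R^{\bar L\times r}$. Applying the inequality to rational convex combinations, and then using continuity, we get
\[
\max_{0\preceq\Lambda\preceq C_0I}\big\{x+\tfrac12\tr(\Lambda A)\big\}=x+\tfrac{C_0}2\tr A_+\ge0\qquad\text{on }\mathcal C .
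\]
The function in braces is affine in each argument, and $\Lambda$ ranges over a compact convex set. By the minimax theorem, a single $\Lambda$ makes it nonnegative on all of $\mathcal C$. This is the claim.
\end{proof}

In particular, $\nabla\ell(y,z)=-u\Lambda$ on the support. Let $Q^\perp=Q_0-M_0^\top M_0$, which is the limit of $\hw^\top(I-UU^\top)\hw$.

\begin{lemma}\label{lem:nondeg}
We have $Q^\perp\succ0$. Almost surely, $\Lambda$ is unique and positive definite.
\end{lemma}
\begin{proof}
If $Q^\perp a=0$, the two bounds at the start of this appendix show that $G_\mu\hw a$ and $G_\mu\hw^{\{\mu\}}a$ tend to zero. So does $S_\mu U^\top(\hw-\hw^{\{\mu\}})$. Hence
\begin{equation}\label{eq:null}
Q^\perp a=0\quad\Longrightarrow\quad ua=0\ \text{ on the support of }\pi .
\end{equation}
It suffices to show that no $a\ne0$ satisfies $\nabla\ell(y,z)\,a=0$ on the support. Indeed, $\nabla\ell=-u\Lambda$ then shows that $\Lambda$ is invertible and that the matrices $u$ have no common null vector. This determines $\Lambda$, and \eqref{eq:null} gives $Q^\perp\succ0$.

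We need two facts. First, (S1) gives
\begin{equation}\label{eq:stat}
|X^\top g+D\hw R|=o_\Pp(D).
\end{equation}
Second, the losses $\ell_\mu(\hw)$ are uniformly integrable over $\mu$. To see this, let $w_I$ minimize $F_n^I$. Then
\[
\sum_{\mu\in I}\ell_\mu(\hw)\le H_n(\hw)+\min F_n-\min F_n^I\le H_n(\hw)+\sum_{\mu\in I}\ell_\mu(w_I).
\]
Given $w_I$, the last terms are independent and sub-exponential. By a union bound, their sum is at most $Cs\log(e/s)\,n$ for all $|I|\le sn$, w.h.p., for each fixed $s$. In the rest of the proof we may realize all the convergences almost surely.

\emph{Networks.} Here $|\nabla\ell|^2\le C\ell$. If $\nabla\ell\,a=0$ on the support, uniform integrability gives $|ga|^2=o(D)$. Then \eqref{eq:stat} gives $\hw Ra\to0$, which contradicts the invertibility of $Q_0$.

\emph{Softmax.} The residual $\rho$ does not vanish on the whole support. Otherwise $\sum_\mu\rho_\mu^2=o(D)$, and the second column of $\hw$ tends to zero by \eqref{eq:grad} and \eqref{eq:stat}. Then $f=0$, and so $y=0$, on the support, which is false.

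By \eqref{eq:grad}, the entries of $\nabla\ell\,a$ sum to $-a_2\rho$. This excludes $a_2\ne0$. It remains to exclude that $\nabla_\chi\ell=0$ on the support. Suppose that it does vanish.

By \eqref{eq:grad} and \eqref{eq:maxchi}, $|\chi^\top\nabla_\chi\ell|\le C|\rho||\zeta|$. This is uniformly integrable over $\mu$ by Cauchy--Schwarz, since $\sum_\mu|\zeta_\mu|^2\le CD$. Take the inner product of the first column of \eqref{eq:stat} with the first column of $\hw$. It shows that the latter tends to zero.

So the first columns of $z$ and $\omega$ vanish, and $\sigma$ is uniform. Let $\zeta^0$ be the second column of $\omega$. The identity $\nabla\ell=-u\Lambda$ gives
\[
\Lambda_{22}(\zeta_l-\zeta_l^0)=\rho/L\qquad(l\le L).
\]
Since $\rho$ does not vanish identically, $\Lambda_{22}>0$, and $Q^\perp_{22}>0$ by \eqref{eq:null}. The same identity shows that $\zeta_1-\zeta_2=\zeta^0_1-\zeta^0_2$, and that $\rho$ is a positive multiple of $y-\frac1L\sum_{l\le L}\zeta_l^0$. Thus $\nabla_\chi\ell=0$ forces
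\[
\Big(y-\frac1L\sum_{l\le L}\zeta^0_l\Big)(\zeta^0_1-\zeta^0_2)=0\qquad\text{whenever }L\ge2 .
\]
Under $\Pp_0$, given $(y,S)$, the limit of $\zeta^0$ is Gaussian with covariance $Q_{22}^\perp\mathrm{Id}$. By contiguity, $\pi$ almost surely gives no mass to the triples with $L\ge2$ that satisfy this equation. This contradicts $\pi(L\ge2)=\Pp(L\ge2)>0$.
\end{proof}

The last step is to read $\Lambda$ from the other samples.

\begin{proposition}\label{prop:cavity}
There are matrices $0\preceq\Lambda_n\preceq C_0I$, which are symmetric functions of the data and the tag, whose smallest eigenvalues are bounded away from zero in probability. If $\Lambda_{n-1}$ is built from the first $n-1$ samples and $\tau^{\{n\}}$, then
\[
\Lambda_n=\Lambda_{n-1}+o_\Pp(1),\qquad z_n=\prox_{\Lambda_{n-1}}(y_n,\omega_n)+o_\Pp(1).
\]
\end{proposition}
\begin{proof}
Let $\Phi(z)$ be the objective that defines $\Prox_\Lambda(y,\omega)$, and let $(z^i)$ be a dense sequence. The function
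\[
\sum_i2^{-i}\min\{1,(\Phi(z)-\Phi(z^i))_+\}
\]
is bounded and continuous in $(\Lambda,y,\omega,z)$. It vanishes exactly when $z$ is a minimizer. Let $\Lambda_n$ minimize its integral against $\pi_n$ over $0\preceq\Lambda\preceq C_0I$. By Lemmas~\ref{lem:lambda} and~\ref{lem:nondeg}, $\Lambda_n$ converges jointly with $\pi_n$ to the positive definite matrix $\Lambda$ of $\pi$.

By (S2) and \eqref{eq:omegaI}, removing sample $n$ changes the triple of any other given sample by $o_\Pp(1)$. So $\pi_{n-1}$ has the same limit as $\pi_n$, which proves the first claim.

In any joint limit of $(\Lambda_{n-1},y_n,\omega_n,z_n)$, we have $z\in\Prox_\Lambda(y,\omega)$. For each such minimizer, $z\Lambda$ is a subgradient at $\omega$ of the finite convex function
\[
\omega\mapsto\max_z\big\{\langle z\Lambda,\omega\rangle-\tfrac12\tr(z\Lambda z^\top)-\ell(y,z)\big\}.
\]
So the minimizer is unique for almost every $\omega$. Under $\Pp_0$, the limit of $\omega_n$ has a density given that of $(\Lambda_{n-1},y_n)$, because $Q^\perp\succ0$. By contiguity, the limiting minimizer is almost surely unique. Upper semicontinuity gives the second claim.
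\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:nets}: no selection is stable}\label{app:final}

By Propositions~\ref{prop:few} and~\ref{prop:gap}, it suffices to derive a contradiction from a stable selection.

Choose $c_0>0$ such that $\Pp(\Lambda_N\succeq2c_0I)\ge1/2$ for large $D$. For $n=N+j$ with $j\ge0$, let
\[
\mathcal G_n=\{\Lambda_n\succeq(1+2^{-j})\,c_0I\}.
\]
Let $\kappa$ and $K$ be given by Corollary~\ref{cor:cross}. Fix a small $t$. None of the constants below depends on $t$ or $j$.

Restrict the joint law of the data, the tag and $X'$ to $\mathcal G_n$, without normalizing. Under this measure, draw $\mathcal I_n$, and then two conditionally independent copies of the data and the tag. Call their points $\hw^1$ and $\hw^2$. Let $P$ project orthogonally to the columns of $U$ and $\hw^2$, and define
\[
d_n^2=t+|P\hw^1|^2,\qquad e_n=\E[d_n^2;\,\mathcal G_n].
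\]
Then $e_N\ge t/2$ and $e_n\le1+B^2$. By (S3), $|\hw^1-\hw^2|\le2\delta_t$ outside a set of mass $o(1)$. Hence
\begin{equation}\label{eq:l1}
\E[d_n;\,\mathcal G_n]\ge\frac{e_n}{3\delta_t}-o(1).
\end{equation}

We identify the first copy with the original system. The second copy gives a guess $\hat z=X_n'\hw^2$ for $z_n$, which is a randomized function of $\mathcal I_n$. For a constant $K'$ chosen below, we bound in two ways the probability of a wrong guess,
\[
p_n=\Pp\big(\mathcal G_n,\ \ |z_n|+|S_n|\le K',\ \ |z_n-\hat z|\ge\kappa/8\big).
\]

\subsection{Few samples can change by a constant}

Since $Q^\perp\succ0$, the columns of $U$ and $\hw^2$ are uniformly linearly independent. We can therefore write $\hw^1=\hw^2+\hw^2A+UA'+P\hw^1$, with $|A|+|A'|\le C\delta_t$. Then
\[
z_n-\hat z=\hat zA+S_nA'+\theta_n,\qquad\text{where }\ \theta_\mu=X_\mu'P\hw^1+(X_\mu-X'_\mu)\hw^1 .
\]
On the event defining $p_n$, this gives $|z_n-\hat z|\le C\delta_t(K'+|z_n-\hat z|)+|\theta_n|$. For small $t$, it follows that $|\theta_n|\ge\kappa/32$.

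The operator norm bounds give $\sum_\mu|\theta_\mu|^2\le CDd_n^2$, outside a symmetric event of mass $o(1)$. By exchangeability and Markov's inequality,
\begin{equation}\label{eq:upper}
p_n\le Ce_n+o(1).
\end{equation}

\subsection{Many samples cross a jump}

Let $j\ge1$ and remove sample $n$. By Proposition~\ref{prop:cavity}, $\mathcal G_{n-1}$ implies $\mathcal G_n$ up to probability $o(1)$, and $z_n$ is given by the proximal rule. By (S3), we may regard $\hat z$ as a randomized function of $(\mathcal I_{n-1},X'_n,y_n)$.

Let $K_1\ge K+1$ be a constant chosen below. Take $K'$ larger than $K+1+|\prox_\Lambda(y,\omega)|$ for all $|y|\le K$, $|\omega|\le K_1$ and $c_0I\preceq\Lambda\preceq C_0I$. On this range, the density in (S2) is bounded below by a constant. Hence
\begin{equation}\label{eq:cav}
p_n\ge c\,\Pp_0\Big(\mathcal G_{n-1},\ |y_n|+|S_n|\le K,\ |\omega_n|\le K_1,\ |\prox_{\Lambda_{n-1}}(y_n,\omega_n)-\hat z|\ge\kappa/4\Big)-o(1).
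\end{equation}

Under $\Pp_0$, sample $n$ is independent of the reduced system. Given $(\mathcal I_{n-1},X_n',y_n)$ and $\mathcal G_{n-1}$, take two independent copies of the reduced system and of $X_n$. Their points, which we again call $\hw^1$ and $\hw^2$, are distributed as the pair that defines $e_{n-1}$. The fields of sample $n$ are
\[
\omega^i=S_nU^\top\hw^i+\big(\sqrt{1-t}\,G'_n+\sqrt t\,\Xi^i\big)\hw^i,\qquad i=1,2,
\]
where $G_n'$, $\Xi^1$ and $\Xi^2$ are independent, with $\mathcal N(0,I-UU^\top)$ rows.

Condition on the two reduced systems and on $(y_n,S_n)$. Then $(\omega^1,\omega^2)$ is Gaussian with independent rows. Let $\Sigma$ be the conditional covariance of a row of $\omega^1$ given $\omega^2$. Conditioning instead on $(G_n'\hw^2,\Xi^2)$ can only decrease it, so
\[
\Sigma\succeq(1-t)\,\hw^{1\top}P\hw^1+t\,\hw^{1\top}(I-UU^\top)\hw^1 .
\]
Also, $\Sigma$ is at most the row covariance of $\omega^1-\omega^2$. Outside a set of mass $o(1)$, we thus have
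\begin{equation}\label{eq:sigma}
c\,d_{n-1}^2\le\tr\Sigma\le C\delta_t^2 .
\end{equation}

Let $\omega^3$ be a conditionally independent copy of $\omega^1$ given $\omega^2$. Set $x=(\omega^1+\omega^3)/2$ and $h=(\omega^1-\omega^3)/2$. These have three properties.
\begin{itemize}
\item The matrix $h$ has independent $\mathcal N(0,\Sigma/2)$ rows and is independent of $(x,\omega^2)$.
\item For small $t$, the rows of $x$ have bounded covariance, at least $Q^\perp/2$. So when $|S_n|\le K$, the density of $x$ is bounded below on $\{|x|\le K\}$.
\item Given such an $x$, the matrix $\omega^2$ has bounded mean and covariance. We choose $K_1$ so that $|\omega^2|\le K_1$ with conditional probability at least $1/2$.
\end{itemize}

Let $\Lambda^1,\Lambda^2$ be the matrices of the two reduced systems, and put
\[
z^1=\prox_{\Lambda^1}(y_n,\omega^1),\qquad z^2=\prox_{\Lambda^2}(y_n,\omega^2),\qquad z^3=\prox_{\Lambda^1}(y_n,\omega^3).
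\]
Consider the event that $|y_n|+|S_n|\le K$, all three fields have norm at most $K_1$, and $|z^1-z^3|\ge\kappa$. By Corollary~\ref{cor:cross} and \eqref{eq:sigma}, its mass is at least $c\,\E[d_{n-1};\mathcal G_{n-1}]-o(1)$.

On this event, $z^2$ is at distance at least $\kappa/2$ from $z^1$ or from $z^3$. The pairs $(\omega^1,\omega^2)$ and $(\omega^3,\omega^2)$ have the same law. So the event $|z^1-z^2|\ge\kappa/2$, with the same bounds on $y_n$, $S_n$, $\omega^1$ and $\omega^2$, has at least half of that mass. When it occurs, any common guess $\hat z$ is at distance at least $\kappa/4$ from $z^1$ or from $z^2$. Each of the two copies has the law that appears in \eqref{eq:cav}. With \eqref{eq:l1}, we obtain
\begin{equation}\label{eq:lower}
p_n\ge c\,\E[d_{n-1};\,\mathcal G_{n-1}]-o(1)\ge\frac{c\,e_{n-1}}{3\delta_t}-o(1).
\end{equation}

\subsection{Conclusion}

The constants in \eqref{eq:upper} and \eqref{eq:lower} do not depend on $t$ or $j$, and $\delta_t\to0$. We can therefore fix $t$ so small that
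\[
e_{N+j}\ge2\,e_{N+j-1}-o(1)\qquad\text{for every fixed }j\ge1 .
\]
Then $e_{N+j}\ge2^{j-1}t-o(1)$. For a large fixed $j$, this contradicts $e_{N+j}\le1+B^2$. So no stable selection exists, both (Few) and (Gap) fail, and (i) and (ii) hold. \qed

\end{document}
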